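# Logarithmically Many Consensus Steps Are Necessary for the Decentralized Riemannian Subgradient Method with Network-Independent Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized Riemannian subgradient method (DRSM) of Wang, Hu, Chen, Deng, and So minimizes an average of $n$ weakly convex functions over the Stiefel manifold $\mathrm{St}(d,r)$. Its analysis uses on the order of $\log n/\log(1/\sigma)$ consensus steps per iteration, where $\sigma$ bounds the second singular value of the mixing matrix. We show that this order is necessary in the worst case when the stepsizes do not depend on the network. For every $d\ge2$, we construct mixing matrices and convex Lipschitz losses on which DRSM with too few steps converges to permanent disagreement. This happens from an open set of initial points that contains an exact consensus. The construction covers every consensus stepsize $\alpha\le1$ and a class of diminishing subgradient stepsizes that includes $\beta_0(k+1)^{-p}$ for $0<p\le1$ and small $\beta_0$.

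For $\alpha\le1/2$ we prove a converse. Let $\sigma\ge1/2$ and $\beta_k=\beta_0/\sqrt{k+1}$. On a fixed manifold, with $\alpha$ and a small $\beta_0$ fixed, $\Theta(\log\min\{n,1/\varepsilon\}/(1-\sigma))$ steps per iteration are necessary and sufficient for $\varepsilon$-stationarity. When $d\ge2r$ and $r\ge1/\varepsilon$, the best admissible tuning of this schedule that guarantees consensus takes $\Theta(\varepsilon^{-2}\log n/(1-\sigma))$ communication rounds in total.

## 1 Introduction

Communication is often the main cost of optimization over a network, so it matters how many times the agents must exchange iterates between two local updates. We study this question for the problem

$$
\min_{x\in\mathcal M}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad \mathcal M:=\mathrm{St}(d,r)=\{x\in\mathbb R^{d\times r}:x^\top x=I_r\}, \tag{1}
$$

where $d\ge2$ and $1\le r\le d$. Agent $i$ knows only $f_i$. Each $f_i$ is $\rho$-weakly convex, meaning that $f_i+\frac\rho2\|\cdot\|^2$ is convex, and is $L$-Lipschitz on an open convex set containing $\mathcal M$. One round of communication multiplies the local variables by a mixing matrix $W$.

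**Assumption 1.1.** The matrix $W\in\mathbb R^{n\times n}$ is nonnegative, symmetric, and doubly stochastic. Its second-largest singular value is at most $\sigma\in(0,1)$.

Wang et al. (2023) introduced DRSM for (1) and proved an iteration complexity of $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. Their stepsizes need not depend on the network, but each iteration uses

$$
t\ \ge\ \frac{\log(2\sqrt n)}{\log(1/\sigma)} \tag{2}
$$

rounds. Their experiments succeed with $t=1$, and they leave open whether the communication can provably be reduced. We determine how far (2) can be weakened.

### 1.1 Related work

In Euclidean space, one round per iteration gives consensus for any vanishing stepsizes and bounded subgradients. See Chen, Garcia, and Shahrampour (2021) for weakly convex losses. Condition (2) comes from the work of Chen et al. (2021a,b) on consensus and smooth optimization over $\mathcal M$.

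Several papers use a single round on manifolds. Wang and Liu (2022) treat smooth problems by allowing infeasible iterates. Hu and Deng (2024) show that feasible methods can also use $t=1$. They bound the norm of the stacked update, which for bounded local directions means stepsizes of order $n^{-1/2}$. The landing method of Li and Hu (2026) also has a stepsize cap proportional to $n^{-1/2}$. Nguyen and Uribe (2026) use exact Fréchet means inside a geodesically convex domain. These results give sufficient conditions and do not decide whether some dependence on $n$ is unavoidable. Table 1 compares the closest ones with ours.

**Table 1.** Conditions for consensus, for fixed $\alpha$, $L$, $r$, and $\sigma$. The last row concerns $\beta_k=\beta_0/\sqrt{k+1}$ with small $\beta_0$ and $\alpha\le1/2$.

| Work | Condition | Status |
|---|---|---|
| Wang et al. (2023) | $t\gtrsim\log n$ and $\beta_0\lesssim1$ | sufficient |
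| Hu and Deng (2024) | $t=1$ and $\beta_0\lesssim n^{-1/2}$ | sufficient |
| This paper | $t\gtrsim\beta_0^2\log n$ | necessary and sufficient |

Lower bounds for decentralized convex optimization, such as those of Duchi et al. (2012), Scaman et al. (2018), and Olshevsky (2020), concern the speed of convergence. So does the centralized weakly convex bound of Li and Pan (2026). Our main example concerns whether consensus is reached at all.

The consensus flow itself has stable disagreement on some manifolds and graphs (Markdahl, 2018). This cannot explain (2) in general, since the flow synchronizes from almost every initial point when $r\le\frac23d-1$ (Markdahl et al., 2020). In our example, the losses instead hold the agents at an *unstable* equilibrium of the consensus iteration, even though the stepsizes vanish.

Strong attraction by non-Lipschitz vector fields is classical in control (Bhat and Bernstein, 2000), and subgradient sequences can be drawn to spurious critical points (Cai et al., 2026). Our network is based on the biased walk on a path, a standard example with a constant spectral gap and a long mixing time (Levin and Peres, 2017).

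### 1.2 Our contributions

The deciding quantity is the sum of the subgradient stepsizes over one mixing time of the network.

1. If this sum exceeds a large constant, DRSM can move from exact consensus to permanent disagreement (Theorem 4.2). Hence the order of (2) is necessary for every fixed choice of stepsizes satisfying Assumption 3.1.
2. If the sum is below a small constant and $\alpha\le1/2$, DRSM converges, even with $t=1$ (Theorem 5.4). Over a horizon of $K$ iterations, $\log n$ can be replaced by $\log(rK)$, provided $\sigma^t\le10^{-3}r^{-2}$.
3. For $\beta_k=\beta_0/\sqrt{k+1}$ and $\sigma\ge1/2$, the two results match up to constants (Corollary 6.1). In high dimension, the total communication bound of Wang et al. can lose its factor $\log^2(1/\varepsilon)$. Its dependence on $n$, $\sigma$, and $\varepsilon$ cannot be improved further by any admissible tuning of this schedule that guarantees consensus (Corollary 6.2).

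The lower bounds concern DRSM and are worst-case over the matrices in Assumption 1.1. They do not apply to all decentralized algorithms.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Frobenius norm and $\log$ for the natural logarithm. For $u\in\mathbb R^n$, let $\operatorname{av}(u)=\frac1n\sum_iu_i$. Inequalities between vectors are entrywise, scalars stand for constant vectors, and $1_B$ is the indicator of $B\subseteq[n]$. For a matrix $G$ and $\mathbf x=(x_1,\dots,x_n)$, we set $G(i,B)=\sum_{j\in B}G_{ij}$ and $(G\mathbf x)_i=\sum_jG_{ij}x_j$.

### 2.2 Subgradients and the retraction

Let $\operatorname{sym}(A)=(A+A^\top)/2$. The tangent projection and the polar retraction at $x\in\mathcal M$ are

$$
\mathcal P_x(y)=y-x\operatorname{sym}(x^\top y),\qquad \mathcal R_x(\xi)=\mathcal P_{\mathcal M}(x+\xi)=(x+\xi)(I_r+\xi^\top\xi)^{-1/2},
$$

where $\mathcal P_{\mathcal M}$ is the nearest-point projection.

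**Fact 2.1** (Li et al., 2021). Let $x,z\in\mathcal M$, let $\xi$ be tangent at $x$, and let $g\in\partial f_i(x)$. Then $\|g\|\le L$ and

$$
\|\mathcal R_x(\xi)-z\|\le\|x+\xi-z\|, \tag{3}
$$

$$
f_i(z)\ge f_i(x)+\langle\mathcal P_x(g),z-x\rangle-\tfrac{\rho+L}2\|z-x\|^2. \tag{4}
$$

### 2.3 Stationarity measure

For $\mathbf x_k\in\mathcal M^n$, let $\bar x_k$ minimize $\sum_i\|x_{i,k}-z\|^2$ over $z\in\mathcal M$. Fix $0<\lambda\le\frac1{2(\rho+L)}$, and let $P_{\lambda f}(x)$ minimize $f(y)+\frac1{2\lambda}\|y-x\|^2$ over $y\in\mathcal M$. Put

$$
e_k^2=\frac1n\sum_i\|x_{i,k}-\bar x_k\|^2,\qquad \Theta_k=\max\big\{e_k^2,\ \lambda^{-2}\|P_{\lambda f}(\bar x_k)-\bar x_k\|^2\big\}.
$$

As in Wang et al. (2023), $\mathbf x_k$ is *$\varepsilon$-stationary* if $\Theta_k\le\varepsilon$. We use the initialization region

$$
\mathcal N=\{\mathbf x_0\in\mathcal M^n:\ e_0\le1/30,\ \max_i\|x_{i,0}-\bar x_0\|\le1/6\},
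$$

which contains theirs.

## 3 Decentralized Riemannian Subgradient Method

Given an integer $t\ge1$, DRSM picks $g_{i,k}\in\partial f_i(x_{i,k})$ and sets

$$
x_{i,k+1}=\mathcal R_{x_{i,k}}\Big(\mathcal P_{x_{i,k}}\big(\alpha(W^t\mathbf x_k)_i-\beta_kg_{i,k}\big)\Big). \tag{DRSM}
$$

Each iteration costs $t$ rounds. The following conditions are in force throughout.

**Assumption 3.1** (Admissible stepsizes). We have $0<L\beta_0\le\alpha\le1$. The sequence $\beta_k$ is nonincreasing and tends to zero, and $(k+1)\beta_k$ is nondecreasing.

Wang et al. impose the stronger cap $L\beta_0\le\alpha/150$. The last condition implies $\sum_k\beta_k=\infty$ and $\beta_{k+1}/\beta_k\ge(k+1)/(k+2)$.

Our results compare two quantities:

$$
S_T=L\sum_{k<T}\beta_k,\qquad \Lambda_T=\alpha\,t\,T\log(1/\sigma).
$$

The first bounds how far the subgradients can move an agent in $T$ iterations. The second measures the mixing performed in that time.

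## 4 Permanent Disagreement

The example has a large hub $H$, two long arms $A^+$ and $A^-$, and a small set $V$ joined to the far ends of both arms. The losses rotate the arms in opposite directions. Before the hub can pull them back, their average reverses direction, and $V$ crosses to the opposite side of a circle in $\mathcal M$. The arms later return, but $V$ does not.

### 4.1 The mixing matrix

Let $M\ge m\ge3$ be integers, let $n\ge8M^24^m$, and put $n_0=\lfloor n/(8M^24^m)\rfloor$. Partition the agents into the following *classes*:

- a class $V$ of size $2n_0$, with two equal halves $V^\pm$;
- classes $A_j^\pm$ of size $n_0M4^j$, for $1\le j\le m$;
- a class $H$ containing the remaining agents.

Write $A^\pm=\bigcup_jA_j^\pm$ and $A=A^+\cup A^-$. Since $|H^c|\le3n_0M4^m$, we have $|H|\ge M|H^c|$.

A *jump* first selects a class and then a uniform member of that class. We prescribe these class probabilities:

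$$
V\to A_1^\pm:\ \tfrac12\ \text{each},\qquad A_j^\pm\to A_{j+1}^\pm:\ \tfrac12\ \text{ and }\ A_j^\pm\to H:\ \tfrac1m\quad(j<m),\qquad A_m^\pm\to H:\ \tfrac12.
$$

The reverse probabilities are determined by requiring the $n\times n$ jump matrix $J$ to be symmetric. Thus $A_1^\pm\to V$ has probability $1/(4M)$, and $A_{j+1}^\pm\to A_j^\pm$ has probability $1/8$. A jump leaves $H$ with probability at most $1/(2M)$. All remaining probability goes to the current class. Define

$$
W=\exp\big(8\log(1/\sigma)(J-I)\big),\qquad \tau=8t\log(1/\sigma),\qquad \mu=\frac{\tau}{1-\mathrm e^{-\tau}},\qquad \omega=\frac\mu{2M}.
$$

Note that $1\le\mu\le1+\tau$. Let $\phi_i$ equal $0$ on $V$, $j/m$ on $A_j^\pm$, and $1$ on $H$.

**Lemma 4.1.** The matrix $W$ satisfies Assumption 1.1. Moreover, $W^t=\mathrm e^{-\tau}I+(1-\mathrm e^{-\tau})G$, where $G$ is stochastic, constant on each pair of classes, and invariant under exchanging the arms. It has the following properties.

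- (a) $\sum_jG_{ij}|\phi_j-\phi_i|\le2\mu/m$ for all $i$.
- (b) $G(i,V)\le\omega$ for all $i$. Also, $G(i,V\cup A^\mp)\le\omega$ for $i\in A^\pm$, and $G(i,H^c)\le\omega$ for $i\in H$.
- (c) $G(i,H)\ge1/m-\omega$ for $i\in A$.

**Proof.** The nonzero eigenvalues of $J$ are eigenvalues of the reversible chain on classes. By interlacing, the second-largest eigenvalue of that chain is at most the spectral radius of its submatrix with $H$ deleted.

Apply this submatrix to the positive vector equal to $1$ on $V$ and $2^{-j}$ on $A_j^\pm$. The entry at $V$ is multiplied by $1/2$, and every other entry by at most $1-\frac14+\frac18=\frac78$. Hence $\lambda_2(J)\le7/8$. The eigenvalues of $W$ are therefore positive, and the second is at most $\sigma$.

The matrix $W^t$ performs a Poisson($\tau$) number of jumps. Let $G$ be the transition matrix conditioned on at least one jump. The conditional mean number of jumps is $\mu$. Each jump changes $\phi$ by at most $2/m$ in expected absolute value, which gives (a).

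Call a jump exceptional if it enters $V$ or leaves $H$. From any state this has probability at most $1/(2M)$, so an exceptional jump occurs with probability at most $\omega$. Every event in (b) requires one. For (c), the first jump goes to $H$ with probability at least $1/m$, and the walk then stays there unless an exceptional jump occurs. ∎

### 4.2 The lower bound

**Theorem 4.2** (Permanent disagreement). There is an absolute constant $C_1$ with the following property. Let $d\ge2$, $\sigma\in(0,1)$, and $t\ge1$. Suppose that Assumption 3.1 holds and $S_T\ge C_1$. Put

$$
N=\exp\big(C_1(1+\Lambda_T)\big).
$$

For every $n\ge N$, there are a matrix $W$ satisfying Assumption 1.1 and convex, continuously differentiable, $L$-Lipschitz losses $f_1,\dots,f_n$ such that:

- (i) On an open subset of $\mathcal M^n$ containing a consensus point, every initialization makes DRSM converge to the same configuration, and $\lim_ke_k^2\ge1/N$.
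- (ii) For some $\mathbf x_0\in\mathcal N$, we have $e_k^2\ge1/N$ for all $k\ge0$. In particular, no iterate is $\varepsilon$-stationary if $\varepsilon<1/N$.

**Proof.** We use the matrix of Lemma 4.1, with $m$ and $M$ chosen in Part 2. Since $\mathcal P_x(x)=0$, we may replace $\alpha W^t$ in (DRSM) by $aG$, where $a=\alpha(1-\mathrm e^{-\tau})<1$. Put

$$
\kappa=\frac{1-a}8,\qquad \ell=10^{-5}L,\qquad \eta_k=\ell\beta_k\le10^{-5},\qquad s_k=\sum_{j<k}\eta_j.
$$

**Part 1: The losses.** Let $X(\theta)$ be obtained from $[I_r;0]$ by rotating the first two coordinates of $\mathbb R^d$ through the angle $\theta$. Then

$$
X(\theta)=Z_0+\cos\theta\,Z_1+\sin\theta\,Z_2,
$$

where $Z_0,Z_1,Z_2$ are mutually orthogonal and $\|Z_1\|=\|Z_2\|=\nu:=\sqrt{\min\{r,2\}}$. Let $z=X(0)$, $z'=X(\pi)$, and $\theta_*=\arccos(-1/10)\approx1.671$.

The function $\chi(s)=\int_0^{\max\{s,0\}}\min\{\sqrt u,1\}\,du$ is convex, nondecreasing, $1$-Lipschitz, and continuously differentiable, with $\chi'(0)=0$. Define

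$$
f_i(x)=\ell\cdot\begin{cases}(1-a)\sqrt\kappa\ \chi(\|x-z\|),&i\in H,\\ -\langle x,\ \cos\theta_*\,Z_1\pm\sin\theta_*\,Z_2\rangle,&i\in A^\pm,\\ \chi(\|x-z'\|)+\chi(\langle x,Z_1\mp Z_2\rangle),&i\in V^\pm.\end{cases}
$$

These losses are convex, continuously differentiable, and $3\ell$-Lipschitz.

At $x=X(\theta)$, direct computation gives

$$
\mathcal P_x(Z_0)=0,\qquad \mathcal P_x(\cos\theta'Z_1+\sin\theta'Z_2)=\sin(\theta'-\theta)X'(\theta),\qquad \mathcal R_x(wX'(\theta))=X(\theta+\arctan w).
$$

Hence DRSM preserves the circle $X(\mathbb R)$, on which it reads

$$
\theta_{i,k+1}=\theta_{i,k}+\arctan\big(F_{i,k}+\eta_ku_i(\theta_{i,k})\big),\qquad F_{i,k}=a\sum_jG_{ij}\sin(\theta_{j,k}-\theta_{i,k}). \tag{5}
$$

Here $u_i(0)=0$ on $H$, and $u_i(\theta)=\sin(\theta_*-\theta)$ on $A^+$. On $V^+$, with $\psi=\pi-\theta\in[-\pi,\pi]$,

$$
u_i(\theta)=U(\psi):=\frac{\operatorname{sgn}\psi}{\nu}\,\chi'\big(2\nu|\sin\tfrac\psi2|\big)\cos\tfrac\psi2+\chi'\big(\nu^2(\cos\theta-\sin\theta)\big)(\cos\theta+\sin\theta).
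$$

The function $U$ is continuous, bounded by $3$, and positive on $(0,\pi]$. For $|\psi|\le1/2$, it is odd and satisfies $U^2=\frac2\nu|\sin\frac\psi2|\cos^2\frac\psi2$. Consequently,

$$
0.8\sqrt\psi\le U(\psi)\le\sqrt\psi\ \ \text{on }[0,\tfrac12],\qquad U(\psi)\ge c_U\sqrt\psi\ \ \text{on }[0,\pi], \tag{6}
$$

for an absolute constant $c_U>0$.

**Part 2: Parameters and the reference trajectory.** Put $s_*=16+8/c_U$ and $C_2=10^5\mathrm e^{s_*+1}$. We take $C_1\ge10^5s_*$, so that $s_T\ge s_*$. Replace $T$ by the first index with $s_T\ge s_*$. This can only decrease $\Lambda_T$, and it gives $s_T\le s_*+1$ and $\alpha T\ge S_T\ge10^5$. Choose

$$
m=\lceil C_2(1+\alpha\tau T)\rceil,\qquad M=\lceil m\mu/\kappa^2\rceil,\qquad \zeta=\mu/m.
$$

Using $a\mu=\alpha\tau$ and $\kappa\le1/8$, we obtain

$$
\zeta\le\frac1{C_2},\qquad aT\zeta\le\frac1{C_2},\qquad \omega\le\frac{\kappa^2}{2m}\le\frac1{128m}\le\zeta,\qquad G(i,H)\ge\frac1{2m}\ \ (i\in A). \tag{7}
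$$

Fix $\theta_0\in\{0,1/10\}$. Start $H$ at angle $0$, and start $A^\pm\cup V^\pm$ at angle $\pm\theta_0$. Let $\mathbf y_k$ be the resulting trajectory.

By symmetry, $H$ stays at $0$, the angle is constant on each of $A_j^\pm$ and $V^\pm$, and mirror sets have opposite angles. For $v\in V^+$, we therefore have $\sum_jG_{vj}\sin\theta_{j,k}=0$. With $h_k=\sum_jG_{vj}\cos\theta_{j,k}$ and $\psi_k=\pi-\theta_{v,k}$, equation (5) becomes

$$
\psi_{k+1}=\psi_k+\arctan w_k,\qquad w_k=ah_k\sin\psi_k-\eta_kU(\psi_k). \tag{8}
$$

**Part 3: The arms.** We first show that the angles on $A^+$ always lie in $\mathcal I=[-\frac1{20},\theta_*+\frac1{20}]$. Suppose that they do at time $k$, and omit the index $k$.

Differences $u$ of points of $\mathcal I$ satisfy $\frac12\le\frac{\sin u}u\le1$. Thus, for $i\in A^+$ and $\xi\in[0,1]$,

$$
\theta_i+\xi F_i=\theta_i+\sum_{j\in A^+\cup H}c_{ij}(\theta_j-\theta_i)+\epsilon_i,\qquad \tfrac12\xi aG_{ij}\le c_{ij}\le aG_{ij},\qquad |\epsilon_i|\le\xi a\omega. \tag{9}
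$$

The term $\epsilon_i$ collects the contributions of $V\cup A^-$. Apart from it, the right-hand side is a convex combination of angles.

The unforced update $\tilde\theta_i=\theta_i+\arctan F_i$ has the form (9) with $\xi\ge\pi/4$. It puts weight at least $\xi a/(4m)$ on the hub angle $0$. Since $\omega\le1/(80m)$, it follows that $\tilde\theta_i\in\mathcal I$. There are now two cases.

- If $\theta_i>\theta_*$, then $u_i\le0$, so $0<\theta_*-\pi/2\le\theta_{i,k+1}\le\tilde\theta_i$.
- If $\theta_i\le\theta_*$, then $\theta_{i,k+1}\ge\tilde\theta_i$. Put $D=\theta_*+\frac1{20}-\theta_i\ge\frac1{20}$. Then $F_i\le D+\omega$ and $D-\arctan D\ge4\cdot10^{-5}$. Hence $\theta_{i,k+1}\le\theta_i+\arctan D+\omega+\eta_k\le\theta_i+D$.

This proves the invariance of $\mathcal I$. In particular,

$$
h_k\ge\cos(\theta_*+\tfrac1{20})-\omega\ge-\tfrac15\qquad\text{for all }k. \tag{10}
$$

Next we compare the arm with an isolated agent. Let $\vartheta_0=\theta_0$ and $\vartheta_{k+1}=\vartheta_k+\arctan(\eta_k\sin(\theta_*-\vartheta_k))$. This sequence increases, and $0\le\theta_*-\vartheta_k\le2\mathrm e^{-s_k/3}$. We claim that

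$$
|\theta_{i,k}-\vartheta_k|\le D_{i,k}:=\mathrm e^{s_k}(2\phi_i+5ak\zeta)\qquad(i\in A^+\cup H). \tag{11}
$$

This is clear on $H$ and at $k=0$. For $i\in A^+$, the mean value theorem gives

$$
\theta_{i,k+1}=\theta_{i,k}+\xi F_{i,k}+\arctan(\eta_ku_i(\theta_{i,k}))
$$

for some $\xi\in[0,1]$. The last term is $\eta_k$-Lipschitz in the angle. By (9), Lemma 4.1(a), and induction,

$$
|\theta_{i,k+1}-\vartheta_{k+1}|\le(1+\eta_k)D_{i,k}+4a\zeta\mathrm e^{s_k}+a\omega\le D_{i,k+1}.
$$

This proves (11). Averaging it with the weights $G_{vj}$ and using the mirror symmetry gives

$$
|h_k-\cos\vartheta_k|\le2\omega+\mathrm e^{s_k}(4\zeta+5aT\zeta)\le11\cdot10^{-5}\qquad(k\le T).
$$

Let $k_1$ be the first index with $s_{k_1}\ge15$. We conclude that

$$
h_k>0\quad(k\le8),\qquad h_k<0\quad(k_1\le k\le T). \tag{12}
$$

**Part 4: Capture of $V$ and return of the arms.** Say that $V$ is *captured* at time $k$ if $|\psi_k|\le0.4\eta_k^2$.

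Suppose that $\psi_k\in[0,\pi]$. By (6) and (10),

$$
-\tfrac5{16}\eta_k^2\le0.8\psi_k-\eta_kU(\psi_k)\le\psi_k+w_k\le\psi_k+\sin\psi_k\le\pi. \tag{13}
$$

The first inequality follows by minimizing $0.8\psi-\eta_k\sqrt\psi$ when $\psi_k\le1/2$, and from $U\le3$ otherwise. The point $\psi_{k+1}$ lies between $\psi_k$ and $\psi_k+w_k$.

By (12), $\psi_k\in[3,\pi]$ for $k\le9$. From then on, $\eta_{k+1}\ge0.9\eta_k$, so $0.32\eta_k^2\le0.4\eta_{k+1}^2$. Thus (13) shows that $\psi_k$ stays in $(0,\pi]$ until capture.

Capture is permanent. To see this, use oddness to assume $0\le\psi_k\le0.4\eta_k^2$. Then

$$
\psi_k+w_k\le2\psi_k-0.8\eta_k\sqrt{\psi_k}\le0.3\eta_k^2,\qquad |w_k|\le2\eta_k^2.
$$

Together with (13), this gives $|\psi_{k+1}|\le\frac5{16}\eta_k^2+|w_k|^3\le0.4\eta_{k+1}^2$.

Capture occurs by time $T$. Otherwise, (6), (8), and (12) give $0<\psi_{k+1}\le\psi_k-\frac12c_U\eta_k\sqrt{\psi_k}$ for $k_1\le k<T$. Hence $\sqrt{\psi_{k+1}}\le\sqrt{\psi_k}-c_U\eta_k/4$ for these $k$. This is impossible because $s_T-s_{k_1}\ge8/c_U$ and $\sqrt\pi<2$.

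It follows that $\psi_k\to0$. Let $\bar\theta_k=\max_{i\in A^+}|\theta_{i,k}|$. The error in (9) also satisfies $|\epsilon_i|\le\xi a\omega(2\bar\theta_k+|\psi_k|)$. Applying (9) to the unforced update and adding the force gives

$$
\bar\theta_{k+1}\le\Big(1-\frac a{8m}\Big)\bar\theta_k+|\psi_k|+\eta_k.
$$

Therefore $\mathbf y_k\to\mathbf z$, where $z_i=z'$ on $V$ and $z_i=z$ elsewhere.

**Part 5: Stability in $\mathcal M^n$.** We now allow perturbations that leave the circle and break the symmetry. Define centers and radii by

$$
(o_{i,k},R_i)=\begin{cases}(z,\ \kappa),&i\in H,\\ (y_{i,k},\ 2\kappa),&i\in A,\\ (z',\ 1),&i\in V.\end{cases}
$$

The open set $\mathcal T_k=\{\mathbf x\in\mathcal M^n:\|x_i-o_{i,k}\|<R_i\eta_k^2\ \text{for all }i\}$ contains $\mathbf y_k$ for $k\ge T$. We show that, for all large $k$, the $k$-th step maps $\mathcal T_k$ into $\mathcal T_{k+1}$.

Let $\Phi(x,p)=\mathcal P_{\mathcal M}(x+p-x\operatorname{sym}(x^\top p))$. The update of $\mathbf x$ is $x_i^+=\Phi(x_i,a(G\mathbf x)_i-\beta_k\nabla f_i(x_i))$. The centers satisfy

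$$
o_{i,k+1}=\Phi\big(o_{i,k},\ a(G\mathbf y_k)_i-\beta_k\nabla f_i(o_{i,k})\big).
$$

For $i\in V$, this holds because $\nabla f_i(z')=0$ and $(G\mathbf y_k)_i=Z_0+h_kZ_1$ is normal at $z'$.

The matrix $(G\mathbf z)_i=Z_0+(1-2G(i,V))Z_1$ is normal at $z_i$. The matrix $\Sigma_i=z_i^\top(G\mathbf z)_i$ is diagonal with entries in $[-1,1]$, and its entries lie in $[1-2\omega,1]$ when $i\notin V$. The map $\Phi$ is smooth near $(z_i,a(G\mathbf z)_i)$. Since the derivative of $\mathcal P_{\mathcal M}$ at $z_i$ is $\mathcal P_{z_i}$, the derivative of $\Phi$ there is

$$
(\dot x,\dot p)\mapsto\mathcal P_{z_i}(\dot x-a\dot x\Sigma_i+\dot p).
$$

Take $\mathbf x\in\mathcal T_k$ and write $\delta_i=x_i-o_{i,k}$. The two arguments of $\Phi$ being compared differ by $O(\eta_k^2)$, and both tend to the point above. Hence, uniformly on $\mathcal T_k$,

$$
\|x_i^+-o_{i,k+1}\|\le\big\|\delta_i-a\delta_i\Sigma_i-\beta_k(\nabla f_i(x_i)-\nabla f_i(o_{i,k}))\big\|+a\sum_jG_{ij}\|x_j-y_{j,k}\|+o(\eta_k^2). \tag{14}
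$$

The distances $\|x_j-y_{j,k}\|$ are at most $\kappa\eta_k^2$, $2\kappa\eta_k^2$, and $2\eta_k^2$ on $H$, $A$, and $V$, respectively. Also, $\nabla\chi(\|\cdot\|)(\delta)=\delta/\sqrt{\|\delta\|}$ for $0<\|\delta\|\le1$, and the second term of the loss on $V$ vanishes near $z'$.

Write $\|\delta_i\|=uR_i\eta_k^2$ with $u\in[0,1]$. After division by $\eta_k^2$, the first two terms of (14) have the following bounds, by Lemma 4.1 and (7):

$$
\begin{aligned}
i\in H:&\quad (1-a)\kappa(\sqrt u-u)+a(\kappa+3\omega)\le\kappa-6\kappa^2+3\omega<\kappa,\\
i\in A:&\quad 2\kappa(1-a)+a\Big(2\kappa-\frac\kappa{2m}+3\omega\Big)<2\kappa,\\
i\in V:&\quad \sqrt u-u+au+a(2\kappa+2\omega)\le\frac{1+a}2+3\kappa=1-\kappa<1.
\end{aligned}
$$

The first line uses $\sqrt u-u\le1/4$, and the last uses $\sqrt u\le(1+u)/2$. All three margins are independent of $k$, and $\eta_{k+1}/\eta_k\to1$. The required inclusion therefore holds for all $k\ge k_2$, for some $k_2\ge T$.

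**Part 6: Conclusion.** The map $\mathbf x_0\mapsto\mathbf x_{k_2}$ is continuous. The preimage of $\mathcal T_{k_2}$ is thus an open neighborhood of $\mathbf y_0$ from which DRSM converges to $\mathbf z$. For $\theta_0=0$, the point $\mathbf y_0$ is a consensus point.

If $n_0$ disjoint pairs of agents are each at distance at least $D$, then $e_k^2\ge n_0D^2/(2n)$. Pairing $V^+$ with agents of $H$ gives $\lim_ke_k^2\ge2n_0/n$.

For $\theta_0=1/10$, we have $\bar y_0=z$, $\|y_{i,0}-z\|\le\sqrt2/10$, and $|H^c|/n\le1/M$. Hence $\mathbf y_0\in\mathcal N$. For $k\le T$, (11) puts the angle of $A_1^+$ in $[0.09,2]$. For $k\ge T$, the set $V$ is captured. Thus $e_k^2\ge0.003\,n_0/n$ for every $k$.

Finally, $n_0/n\ge1/(16M^24^m)$. Since $\kappa\ge\mathrm e^{-\tau}/8$ and $\tau,\mu\le m$, we have $\log(M^24^m)=O(m)=O(1+\Lambda_T)$. A large enough $C_1$ ensures both $N\ge8M^24^m$ and $0.003\,n_0/n\ge1/N$. ∎

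**Remark 4.3.** If $\alpha$ and $\{\beta_k\}$ are fixed, then so is $T$. Consensus on all instances then requires $t=\Omega(\log n/\log(1/\sigma))$ as $n\to\infty$, which is the order of (2).

**Remark 4.4.** The limit $\mathbf z$ is a strict saddle of the consensus potential $\sum_{i,j}W^t_{ij}\|x_i-x_j\|^2$, as one sees by moving $V$ along the circle. It attracts DRSM because the gradients are not Lipschitz. At distance of order $\beta_k^2$, the restoring step is as large as the repulsion, however small $\beta_k$ becomes. We do not quantify the size of the open set in (i).

## 5 Global Convergence Below the Threshold

Throughout this section, $\alpha\le1/2$. Put

$$
Q=W^t,\qquad \tilde Q=(1-\alpha)I+\alpha Q,\qquad \gamma=1-\sigma^t,\qquad b_k=L\beta_k,
$$

$$
\xi_{i,k}=\mathcal P_{x_{i,k}}((Q\mathbf x_k)_i),\qquad E_{i,k}=\sum_jQ_{ij}\|x_{i,k}-x_{j,k}\|^2,\qquad \bar E_k=\frac1n\sum_iE_{i,k}.
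$$

The next lemma compares squared distances with a linear averaging process. It uses the formula for the consensus gradient from Chen et al. (2021a,b). An analogous inequality for Fréchet means appears in Nguyen and Uribe (2026).

**Lemma 5.1.** Let $z\in\mathcal M$ and $u_i=\|x_{i,k}-z\|^2$. Then $\|\xi_{i,k}\|^2\le E_{i,k}$, $\bar E_k\ge\gamma e_k^2$, and

$$
\|x_{i,k}+\alpha\xi_{i,k}-z\|^2\le(\tilde Qu)_i-\frac\alpha2(1-u_i)E_{i,k}. \tag{15}
$$

**Proof.** Omit $k$. The first claim follows from $\xi_i=\mathcal P_{x_i}((Q\mathbf x)_i-x_i)$ and Jensen's inequality.

For the second, the singular values $\varsigma_l$ of $\frac1n\sum_ix_i$ lie in $[0,1]$. The spectral gap gives

$$
\bar E\ge2\gamma\sum_l(1-\varsigma_l^2)\ge2\gamma\sum_l(1-\varsigma_l)=\gamma e^2.
$$

Finally, $\xi_i=(Q\mathbf x)_i-x_i+x_iY_i$, where $Y_i=\frac12\sum_jQ_{ij}(x_i-x_j)^\top(x_i-x_j)$ is positive semidefinite with trace $E_i/2$. We have

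$$
2\langle x_i-z,(Q\mathbf x)_i-x_i\rangle=(Qu)_i-u_i-E_i,
$$

$$
2\langle x_i-z,x_iY_i\rangle=\langle(x_i-z)^\top(x_i-z),Y_i\rangle\le\tfrac12u_iE_i.
$$

Expanding the square and using $\alpha^2\le\alpha/2$ proves (15). ∎

**Assumption 5.2.** We have $\alpha\le1/2$ and $\mathbf x_0\in\mathcal N$. The positive integers $T$ and $K$ satisfy $S_T\le\delta:=10^{-4}$, $\alpha T\ge32$, and one of the following:

- (a) $\Lambda_T\ge\log n+32$;
- (b) $\Lambda_T\ge3\log(rK)+32$, $\sigma^t\le10^{-3}r^{-2}$, and $K\ge T$.

Case (a) places no restriction on $K$, and case (b) places none on $n$.

Let $B_k$ be the set of agents with $\|x_{i,j}-\bar x_j\|>1/2$ for some $j\le k$, and let $q_k=|B_k|/n$. Put $q_*=0$ in case (a) and $q_*=(\delta/(rK))^2$ in case (b).

**Lemma 5.3** (Consensus error). Under Assumptions 1.1, 3.1, and 5.2, we have $q_k\le q_*$ and $e_k\le0.034$ for all $k\le K$.

**Proof.** Squared distances in $\mathcal M$ are at most $4r$. Apply (15) with $z=\bar x_k$, followed by (3) and Minkowski's inequality. With $g=\alpha\gamma/8$, this gives

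$$
e_{k+1}\le\Big(e_k^2-\frac\alpha4\bar E_k+4r^2q_k\Big)^{1/2}+b_k\le(1-g)e_k+2r\sqrt{q_k}+b_k. \tag{16}
$$

Since $\alpha\gamma T\ge\frac12\min\{\alpha T,\Lambda_T\}$, we have $gT\ge1$. Any $T$ consecutive values of $b_k$ sum to at most $\delta$.

We argue by induction, starting from $q_0=0$. Suppose that $q_{k-1}\le q_*$, where $k\le K$. Unrolling (16) in blocks of length $T$ gives $e_j\le\frac1{30}+4\delta\le0.034$ for all $j\le k$.

Take $i\in B_k$, and let $j\in[1,k]$ be the time at which $i$ enters this set. Put

$$
B=B_{j-1},\qquad l=\max\{j-T,0\},\qquad u_s=(\|x_{i',s}-\bar x_l\|^2)_{i'\in[n]}.
$$

We claim that $\operatorname{av}(u_s)\le1/400$ for $l\le s\le j$, and that

$$
u_{s+1}\le(1+b_s)\big(\tilde Qu_s+b_s+8\alpha r^21_B\big)\qquad(l\le s<j). \tag{17}
$$

The bound on the average holds at $s=l$. Whenever it holds, $\|\bar x_s-\bar x_l\|\le e_s+\operatorname{av}(u_s)^{1/2}\le1/10$. For $s<j$, this gives $u_s\le1$ outside $B$. Then (17) follows from (3), (15), and $(y+b)^2\le(1+b)(y^2+b)$. Averaging (17) up to time $s$ yields

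$$
\operatorname{av}(u_{s+1})\le\mathrm e^\delta(e_l^2+\delta+4r^2Tq_*)\le1/400,
$$

which proves the claim.

Let $v=\min\{u_l,1/4\}$, so that $u_l\le v+4r1_B$. Unrolling (17) gives

$$
u_j\le\mathrm e^\delta\Big(\tilde Q^{j-l}v+\delta+4r\tilde Q^{j-l}1_B+8r^2\sum_{s<T}\alpha\tilde Q^s1_B\Big). \tag{18}
$$

We use the identities

$$
\tilde Q^s=\sum_p\Pr[\mathrm{Bin}(s,\alpha)=p]\,Q^p,\qquad \sum_{s\ge0}\alpha\Pr[\mathrm{Bin}(s,\alpha)=p]=1.
$$

Because $i\notin B$, the term $Q^01_B$ vanishes at $i$. The last two terms in the parentheses of (18) therefore contribute at most

$$
12r^2\sum_{p=1}^T(Q^p1_{B_{k-1}})_i\le\delta+F_i,\qquad F:=12r^2\sum_{p=1}^TQ^p(1_{B_{k-1}}-q_{k-1}).
$$

In case (a), $F=0$. In case (b), $\operatorname{av}(F^2)\le(24r^2\sigma^t)^2q_*\le q_*/800$.

For the first term of (18), we claim that

$$
\tilde Q^{j-l}v\le\tfrac1{36}+F^{(j)},\qquad \operatorname{av}\big((F^{(j)})^2\big)\le\mathrm e^{-\Lambda_T},
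$$

for a vector $F^{(j)}$ that depends on $j$ but not on $i$. If $l=0$, take $F^{(j)}=0$, since $\mathbf x_0\in\mathcal N$. Otherwise $j-l=T$, and we take

$$
F^{(j)}=\sum_{p\ge\alpha T/2}\Pr[\mathrm{Bin}(T,\alpha)=p]\,Q^p(v-\operatorname{av}(v)).
$$

Its mean square is at most $\sigma^{t\alpha T}=\mathrm e^{-\Lambda_T}$. By Chernoff's bound, the rest of $\tilde Q^Tv$ is at most $\frac14\mathrm e^{-\alpha T/8}+e_l^2\le\frac1{36}$.

If both $F_i$ and $F_i^{(j)}$ were at most $1/20$, then (18) would give $\|x_{i,j}-\bar x_l\|\le0.4$. This would imply $\|x_{i,j}-\bar x_j\|\le1/2$, contrary to the choice of $j$. So one of them exceeds $1/20$, and we can apply Chebyshev's inequality.

In case (a), only $j=k$ is possible. Thus $q_k\le400\mathrm e^{-\Lambda_T}<1/n$, which forces $q_k=0$. In case (b), $q_k\le q_*/2+400K\mathrm e^{-\Lambda_T}\le q_*$. ∎

We now bound the stationarity measure. The proof adapts the Moreau envelope argument of Davis and Drusvyatskiy (2019) and Li et al. (2021), with one proximal point for the whole network.

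**Theorem 5.4** (Iteration complexity). Suppose that Assumptions 1.1, 3.1, and 5.2 hold and that $\max_{\mathcal M}f-\min_{\mathcal M}f\le\Delta$. Then, for every $0\le k_0<K$,

$$
\min_{k_0\le k<K}\Theta_k\le C_3\,\frac{1+\frac1{\alpha(1-\sigma^t)}\sum_{k=k_0}^{K-1}\beta_k^2}{\sum_{k=k_0}^{K-1}\beta_k}, \tag{19}
$$

where $C_3$ depends only on $L$, $\lambda$, and $\Delta$. In case (a), we also have $e_k\to0$.

**Proof.** The last assertion follows from (16) with $q_k=0$. For (19), define

$$
\Psi_k=\min_{z\in\mathcal M}\Big\{f(z)+\frac1{4\lambda n}\sum_i\|x_{i,k}-z\|^2\Big\},\qquad D_k=\|P_{\lambda f}(\bar x_k)-\bar x_k\|.
$$

Testing $z=P_{\lambda f}(\bar x_k)$ gives

$$
\Psi_k\le f(\bar x_k)-\frac{D_k^2}{2\lambda}+\frac{(D_k+e_k)^2}{4\lambda}\le f(\bar x_k)-\frac{D_k^2}{8\lambda}+\frac{3e_k^2}{4\lambda}. \tag{20}
$$

Now let $z$ attain $\Psi_k$, and put $u_i=\|x_{i,k}-z\|^2$ and $\bar u=\operatorname{av}(u)$. Comparison with $\bar x_k$ gives

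$$
\bar u-e_k^2\le4\lambda L\|z-\bar x_k\|\le2(\sqrt{\bar u}+e_k).
$$

Hence $\sqrt{\bar u}\le2+e_k$ and $\|z-\bar x_k\|\le2.1$. In particular, $u_i\le7$ outside $B_k$. By (3), (4), (15), and $2\alpha b_k\|\xi_{i,k}\|\le\alpha E_{i,k}+b_k^2$,

$$
\frac1n\sum_i\|x_{i,k+1}-z\|^2\le\bar u+4\alpha\bar E_k+4r^2q_*+2b_k^2+2\beta_k\Big(f(z)+\frac{\rho+L}2\bar u-f(\bar x_k)+Le_k\Big).
$$

Since $\frac{\rho+L}2\le\frac1{4\lambda}$, inequality (20) yields

$$
\frac{\beta_kD_k^2}{4\lambda}\le4\lambda(\Psi_k-\Psi_{k+1})+4\alpha\bar E_k+4r^2q_*+2b_k^2+\Big(2+\frac1{\lambda L}\Big)b_ke_k. \tag{21}
$$

All sums below run over $k_0\le k<K$. Put $\Xi=1+g^{-1}\sum b_k^2$. By convexity, (16) implies

$$
e_{k+1}^2\le(1-g)e_k^2+g^{-1}(b_k+2r\sqrt{q_*})^2.
$$

Also $g^{-1}Kr^2q_*\le1$, because $gK\ge1$ in case (b). Summing gives $g\sum(e_k^2+e_{k+1}^2)=O(\Xi)$. By Young's inequality, $\sum b_k(e_k+e_{k+1})=O(\Xi)$.

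The first inequality in (16) gives

$$
\frac\alpha4\bar E_k\le e_k^2-e_{k+1}^2+2b_ke_{k+1}+4r^2q_*,
$$

so $\sum\alpha\bar E_k=O(\Xi)$. Finally, $\Psi_{k_0}-\Psi_K\le\Delta+1/(4\lambda)$. Summing (21) and using $\beta_ke_k^2\le b_ke_k/L$, we bound $\sum\beta_k\Theta_k$ by $\Xi$ times a constant depending only on $L$, $\lambda$, and $\Delta$. This proves (19). ∎

## 6 Communication Complexity

To simplify constants, set $L=\rho=\Delta=1$ and $\lambda=1/5$. Let $\sigma\in[1/2,1)$, so that $1-\sigma\le\log(1/\sigma)\le2(1-\sigma)$.

An *instance* consists of $n$ such losses, a matrix satisfying Assumption 1.1, an initial point in $\mathcal N$, and a choice of subgradients. A *tuning* is a choice of $t$, $\alpha$, and $\{\beta_k\}$ satisfying Assumption 3.1. It may depend on $n,\sigma,\varepsilon,d,r$. We call it *reliable* if $e_k\to0$ on every instance.

**Corollary 6.1** (Rounds per iteration). Let $\beta_k=\beta_0/\sqrt{k+1}$. There are absolute constants $c,C>0$ such that the following hold for $n\ge C$.

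- (i) Put $t_\circ=\dfrac{\beta_0^2}{\alpha}\cdot\dfrac{\log n}{1-\sigma}$. Every reliable tuning has $t\ge c\,t_\circ$. Conversely, a tuning with $\alpha\le1/2$, $\beta_0\le c\alpha$, and $t\ge C\,t_\circ$ is reliable.
- (ii) Fix $\mathcal M$, $\alpha\le1/2$, and $\beta_0\le c\alpha$, and let $\varepsilon\le1/C$. The least $t$ for which DRSM visits an $\varepsilon$-stationary point on every instance is
$$
\Theta\Big(\frac{\log\min\{n,1/\varepsilon\}}{1-\sigma}\Big),
$$
with constants depending only on $r$, $\alpha$, and $\beta_0$.

**Proof.** We have $\beta_0\sqrt T\le S_T\le2\beta_0\sqrt T$.

For the lower bounds, apply Theorem 4.2 with $T=\lceil(C_1/\beta_0)^2\rceil$. Reliability requires $N>n$, and the property in (ii) requires $N\ge\min\{n,1/\varepsilon\}$. Taking logarithms gives both bounds.

For the upper bounds, take $T=\lfloor(\delta/(2\beta_0))^2\rfloor$. Then $S_T\le\delta$, and $\alpha T\ge32$ if $c$ is small. If $t\ge Ct_\circ$, Assumption 5.2(a) holds. By Theorem 5.4, the tuning is reliable and $\inf_k\Theta_k=0$. This proves (i), and also (ii) when $n\le1/\varepsilon$.

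Otherwise, take an even $K\ge T$ that is a sufficiently large multiple of $\varepsilon^{-2}$. Assumption 5.2(b) holds for some $t=O(\log(1/\varepsilon)/(1-\sigma))$. With $k_0=K/2$, the right-hand side of (19) is $O(K^{-1/2})$, and hence at most $\varepsilon$. ∎

By (i), a smaller $\beta_0$ permits a smaller $t$. It also increases the number of iterations, and the next result shows that the two effects cancel. The *cost* of a tuning is $tK$, where $K$ is the least integer such that every instance has an $\varepsilon$-stationary iterate with $k\le K$.

**Corollary 6.2** (Total number of rounds). Let $d\ge2r$ and $r\ge1/\varepsilon$, and let $n$ and $1/\varepsilon$ exceed a sufficiently large absolute constant.

- (i) Among reliable tunings with $\beta_k=\beta_0/\sqrt{k+1}$, the least cost is $\Theta\big(\frac{\log n}{(1-\sigma)\varepsilon^2}\big)$.
- (ii) Every reliable tuning has cost $\Omega\big(\frac{\log n}{(1-\sigma)\varepsilon}\big)$. Some reliable tuning with $t=1$ has cost $O\big(\frac1{1-\sigma}(\varepsilon^{-2}+\varepsilon^{-1}\log n)\big)$.

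The constants are absolute, and the upper bounds hold for all $d$ and $r$.

**Proof.** We first show that a tuning of cost $tK$ must satisfy

$$
S_K\ge\frac1{26\varepsilon}. \tag{22}
$$

Put $r'=\lfloor1/(26\varepsilon)\rfloor$. Choose $x_0,w\in\mathcal M$ with $x_0^\top w=0$, and obtain $w'$ from $w$ by setting all columns after the first $r'$ to zero. Start every agent at $x_0$ with the loss $-\langle x,w'\rangle/(2r')$. This is a valid instance.

The agents remain equal. Each of the first $r'$ columns rotates toward the corresponding column of $w$, through a common angle $\theta_k\in[0,S_k/(2r')]$. With $h=\lambda/(2r')$, we have $P_{\lambda f}(x)=\mathcal P_{\mathcal M}(x+hw')$. This rotates each of those columns through the further angle

$$
\arctan\frac{h\cos\theta_k}{1+h\sin\theta_k}.
$$

If $\theta_k\le1$, each of them moves by at least $0.4h$, so $\Theta_k\ge1/(25r')>\varepsilon$. Hence $S_K\ge2r'$, which gives (22).

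(i) By (22), $K\ge(52\beta_0\varepsilon)^{-2}$. Multiplying by the lower bound on $t$ in Corollary 6.1(i) cancels $\beta_0$ and gives the lower bound.

For the upper bound, take $\alpha=1/2$, a small constant $\beta_0$, and $t$ a sufficiently large multiple of $\log n/(1-\sigma)$. Assumption 5.2(a) then holds, and (19) with $k_0=K/2$ gives $K=O(\varepsilon^{-2})$.

(ii) Let $T$ be the first index with $S_T\ge C_1$. By Theorem 4.2, reliability implies $tT=\Omega(\log n/(1-\sigma))$. Since the stepsizes are nonincreasing, $S_K\le(C_1+1)\lceil K/T\rceil$. Thus (22) gives $K=\Omega(T/\varepsilon)$, which proves the lower bound.

For the upper bound, take $\alpha=1/2$, $t=1$, and

$$
T=\Big\lceil\frac{2(\log n+32)}{1-\sigma}\Big\rceil,\qquad \beta_k=\min\Big\{\frac\delta T,\ \sqrt{\frac{1-\sigma}{k+1}}\Big\}.
$$

Assumptions 3.1 and 5.2(a) hold. For even $K$ and $k_0=K/2$, the numerator in (19) is at most $3$. The denominator is at least $\frac12\min\{\delta K/T,\sqrt{(1-\sigma)K}\}$, and the claimed cost follows. ∎

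## 7 Concluding Remarks

With admissible stepsizes chosen independently of the network, DRSM needs logarithmically many consensus steps per iteration, even for convex losses and an exact consensus initialization. For the schedule $\beta_0/\sqrt{k+1}$ in high dimension, retuning cannot remove the factor $\log n$ from the total communication. Capping the early stepsizes moves this factor to the $\varepsilon^{-1}$ term, where it is again necessary.

Our mixing matrices have full support and very uneven weights, and we do not know whether the lower bound holds for bounded-degree graphs with standard weights. Two other questions remain open: whether Theorem 5.4 extends to $1/2<\alpha\le1$, and whether losses with Lipschitz gradients allow $t$ to be independent of $n$ for almost every initialization.
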